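\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}
\usepackage[margin=0.8in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\ge 0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xsol}{\mathbf{x}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\title{On exact regulation of positive monotone systems\\ and the unboundedness of the controller state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider positive monotone plants with a globally asymptotically stable equilibrium for each constant input and a class-$\mathcal K_\infty$ characteristic. De Oliveira, Wafi and Sontag showed that a single controller keeps the control signal bounded for all such plants. We prove that no finite-dimensional, time-invariant, locally Lipschitz controller with a closed state space achieves both a bounded controller state and convergence to the set point, for all smooth plants of this class and all initial states. More precisely, suppose that bounded closed-loop solutions are regulated, even in a weak time-average sense, for the real-analytic plants of the class of dimension at most four. Then a five-dimensional $C^\infty$ plant of the class makes the controller state unbounded whenever the initial plant state is positive. It also follows that a controller which regulates all real-analytic plants of the class has a locally attractive closed-loop equilibrium with none of them. In the other direction, an explicit two-state controller regulates every plant of the class with a bounded control signal, and its state is bounded whenever the plant is real analytic.
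\end{abstract}

\section{Introduction}
\label{sec:introduction}

A controller with integral action is expected to do two things for a plant that is only roughly known: keep the signals in the loop bounded, and bring the output to a set point. In biomolecular control, often little is known about the plant beyond its stability and the signs of its interactions. One would therefore like both guarantees to follow from qualitative hypotheses, with no tuning.

For the antithetic integral controller (AIC) of~\cite{AFC2016}, much progress has been made on the first guarantee. All solutions are bounded when the plant is linear, positive and stable~\cite{WOS}. The closed loop is globally asymptotically stable if this plant is of first order~\cite{Jongeneel}, but it may oscillate for second-order plants~\cite{AFC2016,MWS}. De Oliveira, Wafi and Sontag~\cite{OWS} isolated the mechanism behind boundedness in two input-output properties, called PIPO and PITO. Their theorem gives a bounded control signal, with one fixed controller, for every positive monotone plant that is globally asymptotically stable under constant inputs and has a class-$\mathcal K_\infty$ characteristic. We denote this class of plants by $\M$.

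That theorem does not bound the full controller state, as its authors emphasize, and it does not give convergence of the output. It is natural to ask whether a better controller could supply both missing conclusions. Low-gain theory suggests that it might. A sufficiently slow integrator regulates a given exponentially stable plant with a suitable steady-state map~\cite{DesoerLin,SimpsonPorco}. For stable linear plants, also with input nonlinearities, the gain can be found adaptively~\cite{LT,LR}.

Our main result shows that this is impossible on $\M$ for every finite-dimensional, time-invariant, locally Lipschitz controller with a closed state space. Suppose that such a controller regulates the analytic plants of $\M$ along all bounded solutions. Then any analytic plant of $\M$ can be extended by four states to a smooth plant of $\M$ that makes the controller state unbounded (Theorem~\ref{thm:main}). The extension leaves the characteristic unchanged, and its only effect on the output is a factor that tends to one. Unboundedness occurs for every initial condition in which one particular plant coordinate is nonzero. As a consequence, the same controller cannot have a compact local attractor with any analytic plant of $\M$, not even with $\dot x=-x+u$ (Corollary~\ref{cor:attractor}).

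We then show that the requirements become compatible as soon as one of them is relaxed. An explicit PITO controller regulates every plant of $\M$, if one hidden state is allowed to diverge (Theorem~\ref{thm:regulator}). This state is bounded for every analytic plant of $\M$, with no hyperbolicity assumption (Theorem~\ref{thm:analytic}), so the smooth counterexample cannot in general be made analytic. A bounded state on all of $\M$ is compatible with any prescribed positive tolerance on the error (Corollary~\ref{cor:tolerance}), and with a bounded integral of the signed error (Proposition~\ref{prop:aic}).

The closest impossibility result that we know is due to Bin, Astolfi and Marconi~\cite{BAM}, following a conjecture in~\cite{BAMP}. It shows that smooth finite-dimensional regulators cannot in general achieve exact regulation robustly under unstructured $C^0$ perturbations. The obstruction there comes from time-varying steady states. Here there is no exosystem, and each plant is regulated by a constant input. One step of our proof uses the related idea that a finite-dimensional internal model cannot generate too large a family of signals. Drift of adapted parameters under small disturbances is a familiar defect of particular adaptive laws~\cite{IoannouSun}. Theorem~\ref{thm:main} shows that a drift of this kind is forced by the specification. The proof also uses a relay ring of the type studied in~\cite{GlassPasternack} and an averaging argument in the spirit of~\cite{ArtsteinVigodner}. The decreasing integrator gain in our positive results is taken from~\cite{LT,LR}, and the dead zone from~\cite{IlchmannRyan}.

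Section~\ref{sec:prelim} fixes the classes of plants and controllers. Section~\ref{sec:main} proves the impossibility theorem, and Section~\ref{sec:sufficient} proves the matching positive results. Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminary Definitions}
\label{sec:prelim}

Inequalities between vectors are componentwise, and $x\ll\tilde x$ means that all of them are strict. The Euclidean norm is $\|\cdot\|$. We will repeatedly use the smooth nondecreasing function
\[
    \psi(\sigma):=\begin{cases}\exp(-1/\sigma),&\sigma>0,\\ 0,&\sigma\le0.\end{cases}
\]

A \emph{plant} is a system
\begin{equation}
\label{eq:plant}
    P:\qquad \dot x=f(x,u),\qquad y=h(x),\qquad x\in\Rp^n,\quad u,y\in\Rp,
\end{equation}
with $f,h$ locally Lipschitz, whose solutions $\xsol(t,x_0,u)$ remain in $\Rp^n$. It is \emph{monotone} if $h$ is order preserving and $\xsol(t,x_0,u)$ is order preserving in $x_0$ and $u$. The latter property is equivalent to the Kamke condition: each $f_i$ is nondecreasing in $u$ and in $x_j$ for $j\ne i$~\cite{AngeliSontag}.

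\begin{definition}[the plant class]
The class $\M$ consists of the monotone plants such that each constant input $c\ge0$ yields a globally asymptotically stable equilibrium $k_x(c)$, and $k_y:=h\circ k_x$ is of class $\mathcal K_\infty$. The subclasses $\M^\infty$ and $\M^\omega$ consist of the plants for which $f$ and $h$ extend to $C^\infty$, respectively real-analytic, maps on neighborhoods of their domains.
\end{definition}

These are Assumptions~1 and~2 of~\cite{OWS}. For a plant in $\M$, comparison with constant inputs shows that the state is bounded as long as the input is. It also shows that, if $x(t-L)\le X$ and $c_-\le u\le c_+$ on $[t-L,t]$, then
\begin{equation}
\label{eq:sandwich}
    h(\xsol(L,0,c_-))\le y(t)\le h(\xsol(L,X,c_+)).
\end{equation}
The two bounds tend to $k_y(c_-)$ and $k_y(c_+)$ as $L\to\infty$. Hence, for every bounded input,
\begin{equation}
\label{eq:limits}
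    k_y\big(\liminf_{t\to\infty}u(t)\big)\le\liminf_{t\to\infty}y(t)\le\limsup_{t\to\infty}y(t)\le k_y\big(\limsup_{t\to\infty}u(t)\big).
\end{equation}

\subsection{Problem Setup}

A \emph{controller} is a system
\begin{equation}
\label{eq:controller}
    C:\qquad \dot z=g(z,v),\qquad w=k(z),\qquad z\in Z,\quad v,w\in\Rp,
\end{equation}
where $g,k$ are locally Lipschitz and $Z\subseteq\R^m$ is nonempty, closed and forward invariant. The positive controllers of~\cite{OWS} correspond to $Z=\Rp^m$. The loop is closed by $u=w$ and $v=y$, and solutions are understood to be maximal. We scale the output so that the set point is $y=1$, and write $u^*:=k_y^{-1}(1)>0$.

We recall the result whose limits we study. A plant is \emph{persistent-input/persistent-output} (PIPO) if, for each $\kappa$, there are $U(\kappa)$ and $T(\kappa)$ such that $u\ge U(\kappa)$ on $[0,\infty)$ implies $y\ge\kappa$ on $[T(\kappa),\infty)$, from every initial state. A controller is \emph{persistent-input/transient-output} (PITO) if, for each $\eps>0$, there are $V(\eps)$ and a nondecreasing function $T(\eps,\cdot)$ such that $v\ge V(\eps)$ on $[0,\infty)$ implies $w\le\eps$ on $[T(\eps,w(0)),\infty)$.

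\begin{proposition}[{\cite[Theorem~1, Corollary~1 and Lemma~1]{OWS}}]
\label{prop:OWS}
Every $P\in\M$ is PIPO. Connect it to a positive, forward complete PITO controller that satisfies $\dot w\le\overline kw+\omega$ for some constants $\overline k,\omega\ge0$. If the closed loop is forward complete, then $u$ and $x$ are bounded along every solution.
\end{proposition}

\section{On the unboundedness of the controller state}
\label{sec:main}

In this section the controller is arbitrary. We do not assume PITO, a growth bound, or forward completeness. We ask only for the following weak form of regulation, which is implied by $y(t)\to1$.

\begin{definition}[weak regulation]
\label{def:weak}
A closed-loop solution defined on $[0,\infty)$ is weakly regulated if
\[
    \liminf_{t\to\infty}\frac1t\int_0^t|y(\tau)-1|\,d\tau=0.
\]
\end{definition}

\begin{theorem}
\label{thm:main}
Let $C$ be a controller~\eqref{eq:controller}, and let $P\in\M^\omega$ be a plant~\eqref{eq:plant} of dimension $n$. Assume that, for every plant in $\M^\omega$ of dimension at most $n+3$, every bounded solution of its interconnection with $C$ is weakly regulated. Then there is a plant $\widetilde P\in\M^\infty$ of dimension $n+4$, of the form
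\begin{equation}
\label{eq:extended}
    \widetilde P:\quad
    \begin{cases}
        \dot x=f(x,u),\\
        \dot a=-\gamma(a),\\
        \dot\xi_i=p_i(a,\xi_{i-1})-\varphi(\xi_i),\qquad i=1,2,3,\qquad \xi_0:=h(x),\\
        y=h(x)\big(1+H(\xi_3)\big),
    \end{cases}
\end{equation}
with the following properties:
\begin{itemize}
    \item $a$, $\xi=(\xi_1,\xi_2,\xi_3)$ and $H(\xi_3)$ tend to zero for every input, and $\widetilde P$ has the same characteristic $k_y$ as $P$;
    \item in the interconnection of $\widetilde P$ and $C$, the state $z$ is unbounded along every solution with $a(0)>0$.
\end{itemize}
\end{theorem}

Informally, the variables $\xi_i$ form a slow cascade that slightly raises the gain of the sensor. A controller whose state stays in a given compact set must correct errors on a definite time scale. If the cascade is much slower than that, the controller enforces $h(x)\approx1/(1+\xi_3)$. This closes a negative feedback loop around the cascade and makes it oscillate. For a generic sensor the oscillation cannot be canceled exactly, so the controller must leave the compact set. The decaying variable $a$ repeats this experiment, at smaller and smaller amplitudes, for larger and larger compact sets.

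\subsection{A robust oscillation}

The first lemma concerns a ring of three approximate relays with one sign inversion. To treat the three stages alike, we extend triples to sequences by $\eta_{i+3}:=-\eta_i$ and $b_{i+3}:=-b_i$.

\begin{lemma}
\label{lem:ring}
There is $\theta\in(0,1)$ with the following property. Let $\eta:[0,\infty)\to[-2,2]^3$ solve $\eta_i'=b_i-\eta_i$, where the functions $b_i$ are continuous and $|b_i|\le1$. Define
\[
    \Delta(s):=\max\big\{|b_{i+1}(s)-\sgn\eta_i(s)|:\ |\eta_i(s)|\ge\theta\big\},\qquad \max\emptyset:=0.
\]
Suppose that $\int_s^{s+3}\Delta\le\theta$ for all $s\ge0$, and that $\eta_1(0),\eta_2(0),\eta_3(0)\ge1/2$. Then, on every interval of length $18$, the function $\eta_3$ takes both a value $\ge1/2$ and a value $\le-1/2$.
\end{lemma}

\begin{proof}
Let $E:=[0,\infty)\times[1/2,\infty)\times[3/10,\infty)$. We claim that the following holds for small $\theta$. If $\eta$ satisfies the hypotheses, with the initial condition relaxed to $(\eta_1,\eta_2,\eta_3)(0)\in E$, then $(\eta_2,\eta_3,\eta_4)(s)\in E$ for some $s\in[0,3]$.

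Otherwise, take counterexamples with $\theta\to0$. Their components are $3$-Lipschitz, so a subsequence converges uniformly on $[0,3]$ to some $\bar\eta$ with $\bar\eta(0)\in E$. On a compact interval where $\bar\eta_i\ne0$, the functions $b_{i+1}$ converge to $\sgn\bar\eta_i$ in $L^1$. On such an interval we therefore have
\[
    \bar\eta_{i+1}'=\sgn\bar\eta_i-\bar\eta_{i+1}.
\]
As long as $\bar\eta_2$ and $\bar\eta_3$ are positive, this gives $\bar\eta_1'=-1-\bar\eta_1$ and $\bar\eta_3'=1-\bar\eta_3$. In particular $\bar\eta_3\ge3/10$. The function $\bar\eta_1$ is positive before the time $s_*:=\ln(1+\bar\eta_1(0))$ and negative after it. Thus $B:=\bar\eta_2(s_*)\in[1/2,2]$, and $\bar\eta_2$ first vanishes at
\[
    s^*:=s_*+\ln(1+B)\le2\ln3<3.
\]
At that time
\[
    \bar\eta_3(s^*)\ge1-\frac{7/10}{1+B}\ge\frac8{15}>\frac12,
    \qquad
    \bar\eta_4(s^*)=\frac{B}{1+B}\ge\frac13>\frac3{10}.
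\]
So $(\bar\eta_2,\bar\eta_3,\bar\eta_4)$ lies in the interior of $E$ just before $s^*$. This contradicts uniform convergence of the counterexamples, and proves the claim.

The claim can be applied again after shifting the time and the index. We obtain times $0=s_0\le s_1\le\cdots$ with $s_{l+1}-s_l\le3$ and $(\eta_{l+1},\eta_{l+2},\eta_{l+3})(s_l)\in E$. Since $\eta_{l+2}(s_l)\ge1/2$ and $\eta_{l+2}(s_{l+3})\le-1/2$, we have $s_{l+3}-s_l\ge1/3$, so $s_l\to\infty$. Every interval of length $18$ thus contains six consecutive times $s_l$. Finally, $\eta_3(s_l)\ge1/2$ when $l\equiv1\pmod6$, and $\eta_3(s_l)\le-1/2$ when $l\equiv4\pmod6$.
\end{proof}

\subsection{Leaving one compact set}

Fix $\theta$ as in Lemma~\ref{lem:ring}, and let $C$ and $P$ be as in Theorem~\ref{thm:main}. For $\delta\in(0,1/8]$, choose $\beta=\beta(\delta)>0$ with
\begin{equation}
\label{eq:beta}
    1-\tanh(\beta\delta\theta/4)\le\theta/6,
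\end{equation}
and define increasing functions with values in $(\delta,3\delta)$ by
\[
    S_i(\sigma):=\delta\big(2+\tanh(\beta(\sigma-c_i))\big),
    \qquad c_1:=\frac1{1+2\delta},\qquad c_2:=c_3:=2\delta.
\]
Let $N:=n+m+4$. For $\lambda\in\R^N$ with $\sum_l l|\lambda_l|\le1/2$, set
\[
    H_\lambda(\sigma):=\sigma+\sum_{l=1}^N\lambda_l\tanh^l\sigma,
\]
so that $H_\lambda(0)=0$ and $H_\lambda'\ge1/2$. Again writing $\xi_0:=h(x)$, consider the test plant
\begin{equation}
\label{eq:test}
    P_{\delta,\eps,\lambda}:\qquad
    \dot x=f(x,u),\qquad
    \dot\xi_i=\eps\big(S_i(\xi_{i-1})-\xi_i\big)\quad(i=1,2,3),\qquad
    y=h(x)\big(1+H_\lambda(\xi_3)\big).
\end{equation}
For $\eps>0$ this plant belongs to $\M^\omega$. Indeed, it is positive and analytic, it satisfies the Kamke condition, and its output is order preserving. It consists of $P$ followed by three stable linear filters with Lipschitz couplings, so it is globally asymptotically stable for each constant input. Its characteristic is $k_y$ times a positive, continuous, nondecreasing function. Note also that the box $[\delta,4\delta]^3$ is forward invariant for $\xi$.

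\begin{lemma}
\label{lem:exit}
For each $\delta\in(0,1/8]$ and $R>0$ there is $\eps_0>0$ with the following property. For every $\eps\in(0,\eps_0]$ and almost every $\lambda$ with $\|\lambda\|\le\eps_0$, there is a time $\Theta$ such that no solution of the interconnection of $P_{\delta,\eps,\lambda}$ and $C$ satisfies
\[
    \xi(0)\in[5\delta/2,4\delta]^3
    \qquad\text{and}\qquad
    \|x(t)\|,\|z(t)\|\le R\quad\forall t\in[0,\Theta].
\]
\end{lemma}

\begin{proof}
Let $K$ be the set of closed-loop states $q=(x,z,\xi)$ with $\|x\|,\|z\|\le R$ and $\xi\in[\delta,4\delta]^3$. It is compact because $Z$ is closed. Call a solution \emph{trapped} if $\xi(0)\in[5\delta/2,4\delta]^3$ and the solution stays in $K$ for all $t\ge0$. If no time $\Theta$ works, a limit of offending initial states gives a trapped solution, by continuous dependence. So it suffices to exclude trapped solutions.

\emph{Step 1: the error is small on average.} Put
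\[
    e_0:=h(x)(1+\xi_3)-1,\qquad \nu:=\delta\theta^2/64.
\]
For $(\eps,\lambda)=(0,0)$ the vector $\xi$ is constant. Then $(x,z)$ solves the interconnection of $C$ with the plant $(f,(1+\xi_3)h)\in\M^\omega$, whose regulation error is $e_0$. By the hypothesis on $C$, each $q\in K$ therefore has a time $T_q>0$ such that the solution from $q$ exists on $[0,T_q]$ and
\[
    \text{either it lies outside $K$ at time $T_q$,}\qquad\text{or}\qquad\int_0^{T_q}|e_0|\,dt<\nu T_q.
\]
Each alternative persists, with the same $T_q$, under small changes of the initial state and of $(\eps,\lambda)$. Cover $K$ by finitely many of the resulting neighborhoods, and let $\overline T$ be the largest of their times. Choose $\eps_0\le1/\overline T$ so small that the alternatives persist whenever $\eps,\|\lambda\|\le\eps_0$, and that $\|\lambda\|\le\eps_0$ implies $\sum_l l|\lambda_l|\le1/2$.

Along a trapped solution the first alternative never occurs. Applying the second on consecutive intervals gives
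\begin{equation}
\label{eq:average}
    \int_{t_1}^{t_2}|e_0|\,dt\le\nu\,(t_2-t_1+\overline T)\qquad\forall t_2\ge t_1\ge0.
\end{equation}

\emph{Step 2: trapped solutions oscillate.} Use the time $s=\eps t$ and write $\xi_i=\delta(2+\eta_i)$ for $i=1,2,3$. Then $\eta_i\in[-1,2]$, $\eta_i(0)\ge1/2$ and $\eta_i'=b_i-\eta_i$, where
\[
    b_2=\tanh(\beta\delta\eta_1),\qquad b_3=\tanh(\beta\delta\eta_2),\qquad b_4=-b_1=\tanh\big(\beta(c_1-h(x))\big).
\]
We have
\[
    c_1-h(x)=\frac{\delta\eta_3}{(1+\xi_3)(1+2\delta)}-\frac{e_0}{1+\xi_3},
    \qquad (1+\xi_3)(1+2\delta)<2.
\]
If $|\eta_3|\ge\theta$ and $|e_0|\le\delta\theta/4$, then $c_1-h(x)$ has the sign of $\eta_3$ and modulus at least $\delta\theta/4$. By~\eqref{eq:beta}, $\Delta\le\theta/6$ whenever $|e_0|\le\delta\theta/4$. Since always $\Delta\le2$, we get $\Delta\le\theta/6+8|e_0|/(\delta\theta)$. Now~\eqref{eq:average} and $\eps\overline T\le1$ yield
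\[
    \int_s^{s+3}\Delta\le\frac\theta2+\frac8{\delta\theta}\cdot4\nu=\theta.
\]
By Lemma~\ref{lem:ring}, along a trapped solution $\xi_3$ varies by at least $\delta$ on every $t$-interval of length $18/\eps$.

\emph{Step 3: exact cancellation is exceptional.} Fix $\eps\in(0,\eps_0]$ and consider
\begin{equation}
\label{eq:aux}
    \dot x=f(x,k(z)),\qquad \dot z=g(z,1),\qquad \dot\xi_i=\eps\big(S_i(\xi_{i-1})-\xi_i\big).
\end{equation}
This system does not involve $\lambda$, and its state lies in $\R^{N-1}$. Call $\lambda$ \emph{exceptional} if~\eqref{eq:aux} has a solution staying in $K$ along which $\xi_3$ is nonconstant and $h(x)(1+H_\lambda(\xi_3))\equiv1$. For such a solution there are rational times $t_1,\dots,t_N\ge0$ at which $\xi_3$ takes distinct values, and
\begin{equation}
\label{eq:vandermonde}
    \sum_{l=1}^N\lambda_l\tanh^l\xi_3(t_i)=\frac1{h(x(t_i))}-1-\xi_3(t_i),\qquad i=1,\dots,N.
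\end{equation}

Fix such a tuple of times. Consider the initial states for which the solution of~\eqref{eq:aux} exists up to $\max_it_i$, the numbers $\xi_3(t_i)$ are distinct and positive, and all $h(x(t_i))$ are positive. They form a relatively open subset of the state space. On this set~\eqref{eq:vandermonde} is an invertible Vandermonde system, which determines $\lambda$ as a locally Lipschitz function of the initial state. A locally Lipschitz image of a subset of $\R^{N-1}$ has measure zero in $\R^N$. There are countably many tuples, so almost no $\lambda$ is exceptional.

\emph{Step 4: conclusion.} Suppose that a trapped solution exists. It is bounded, and $P_{\delta,\eps,\lambda}\in\M^\omega$ has dimension $n+3$, so it is weakly regulated. For each integer $l\ge1$ there is then a time $\tau_l$ with
\[
    \int_{\tau_l}^{\tau_l+l}|y-1|\,dt\le\frac1l,
\]
since otherwise the lower limit in Definition~\ref{def:weak} would be at least $1/l^2$. Take a limit point of the states at the times $\tau_l$. The solution from that point stays in $K$ and has $y\equiv1$, so it solves~\eqref{eq:aux}. By Step~2 and continuous dependence, its component $\xi_3$ varies by at least $\delta$ on $[0,18/\eps]$. Hence $\lambda$ is exceptional, and Step~3 completes the proof.
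\end{proof}

\subsection{Leaving every compact set}

It remains to build one plant that runs through a sequence of test plants.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $j\ge1$ let $\delta_j:=8^{-j}$, let $S_i^j$ be the functions $S_i$ for $\delta=\delta_j$, and put
\[
    D_j:=\int_{3\delta_j}^{4\delta_j}\frac{da}{\psi(a)}.
\]
Fix smooth functions $\chi,\chi_1,\chi_2:\R\to[0,1]$ such that
\begin{itemize}
    \item $\chi$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$;
    \item $\chi_1$ equals $1$ on $[1,4]$ and is supported in $(3/4,6)$;
    \item $\chi_2$ is supported in $(2,3)\cup(4,8)$ and equals $1$ on an open subinterval of each of these two intervals.
\end{itemize}

\emph{Construction of the cascade.} For parameters $\eps_j>0$ and $\lambda^j\in\R^N$, define
\begin{align*}
    p_i(a,\sigma)&:=\sum_{j\ge1}\Big[\chi\Big(\frac a{\delta_j}-3\Big)\,\eps_j\big(3\delta_j-S_i^j(\sigma)\big)
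        +\chi\Big(\frac a{\delta_j}-1\Big)\big(\eps_jS_i^j(\sigma)-3\delta_{j+1}\eps_{j+1}\big)\Big],\\
    \varphi(\sigma)&:=\sigma\sum_{j\ge1}(\eps_j-\eps_{j+1})\,\chi\Big(\frac{2\sigma}{\delta_j}-1\Big),\\
    H(\sigma)&:=\sigma+\sum_{j\ge1}\chi_1\Big(\frac\sigma{\delta_j}\Big)\big(H_{\lambda^j}(\sigma)-\sigma\big).
\end{align*}
The $j$th term of each series is linear in $(\eps_j,\eps_{j+1},\lambda^j)$, and its coefficients are fixed functions with bounded derivatives of all orders. We can therefore choose $\eps_j$ and then $\lambda^j$, inductively in $j$, so that
\begin{itemize}
    \item the conclusion of Lemma~\ref{lem:exit} holds for $(\delta,R,\eps,\lambda)=(\delta_j,j,\eps_j,\lambda^j)$, with a time $\Theta_j$;
    \item $\eps_j\le\min\{2^{-j},1/(12D_j)\}$, and $\eps_j\le\eps_{j-1}$ if $j\ge2$;
    \item the $j$th term of each series has $C^j$ norm at most $2^{-j-1}$, for every value of $\eps_{j+1}\in(0,\eps_j]$.
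\end{itemize}

Then $p_i$, $\varphi$ and $H$ are smooth. Moreover $H(0)=0$, $H'\ge1/2$, the function $\varphi$ is of class $\mathcal K_\infty$ on $\Rp$, and
\begin{equation}
\label{eq:agree}
    \varphi(\sigma)=\eps_j\sigma,\qquad H(\sigma)=H_{\lambda^j}(\sigma)\qquad\forall\sigma\in[\delta_j,4\delta_j].
\end{equation}
Because $\delta_j<S_i^j<3\delta_j$, the factors that multiply $\chi$ in $p_i$ are nonnegative. So $p_i$ is nonnegative and nondecreasing in $a$. The coefficient of $S_i^j$ is $\eps_j[\chi(a/\delta_j-1)-\chi(a/\delta_j-3)]\ge0$, so $p_i$ is also nondecreasing in $\sigma$. The series telescopes, and gives
\begin{equation}
\label{eq:stages}
\begin{aligned}
    p_i(a,\sigma)&=3\delta_j\eps_j&&\text{for }a\in[4\delta_j,8\delta_j],\\
    p_i(a,\sigma)&\in[\delta_j\eps_j,3\delta_j\eps_j]&&\text{for }a\in[3\delta_j,4\delta_j],\\
    p_i(a,\sigma)&=\eps_jS_i^j(\sigma)&&\text{for }a\in[2\delta_j,3\delta_j].
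\end{aligned}
\end{equation}
Also $p_i=0$ at $a=0$ and $p_i=3\delta_1\eps_1$ for $a\ge1$. By monotonicity in $a$, it follows that $p_i(a,\sigma)\le3a$ for all $a\ge0$.

\emph{Construction of the clock.} The scalar equation $\dot\sigma=\varphi(3\delta_j)-\varphi(\sigma)$ has the globally attractive equilibrium $3\delta_j$ in $\Rp$. Choose $\Theta_j'$ so that its solutions from $[0,j]$ are within $\delta_j/4$ of $3\delta_j$ at all times $t\ge\Theta_j'$. For numbers $\mu_j\in(0,1)$, put
\[
    \gamma(a):=\psi(a)\Big(1-\sum_{j\ge1}(1-\mu_j)\chi_2(a/\delta_j)\Big).
\]
The summands have disjoint supports, so $\gamma>0$ on $(0,\infty)$. The $l$th derivative of the second factor is $O(a^{-l})$ as $a\downarrow0$. Since $\psi$ is flat at zero, $\gamma$ is smooth and $\gamma(0)=0$. A solution of $\dot a=-\gamma(a)$ crosses $[3\delta_j,4\delta_j]$ in time exactly $D_j$. Choose $\mu_j$ so small that crossing $[4\delta_j,8\delta_j]$ takes at least $\Theta_j'$, and crossing $[2\delta_j,3\delta_j]$ takes at least $\Theta_j$.

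\emph{The plant belongs to $\M^\infty$.} System~\eqref{eq:extended} is smooth and positive, satisfies the Kamke condition, and has an order-preserving output. For every input, $a$ decreases to zero and $\dot\xi_i\le3a-\varphi(\xi_i)$. Therefore
\begin{equation}
\label{eq:xibound}
    \xi_i(t)\le\max\big\{\xi_i(0),\varphi^{-1}(3a(0))\big\}\qquad\text{and}\qquad\xi_i(t)\to0.
\end{equation}
So $(k_x(c),0,0)$ is globally asymptotically stable for the constant input $c$, and the characteristic is $k_y$.

\emph{The controller state is unbounded.} Suppose that $z$ is bounded along a solution with $a(0)>0$. Then $u$ and the plant state are bounded, and the solution exists for all $t\ge0$. Choose $j$ so large that $8\delta_j\le a(0)$ and that $\|x\|$, $\|z\|$ and $\|\xi\|$ never exceed $j$. The variable $a$ crosses the three intervals of~\eqref{eq:stages} in the order listed.

During the first crossing, $\dot\xi_i=\varphi(3\delta_j)-\varphi(\xi_i)$. At its end, $|\xi_i-3\delta_j|\le\delta_j/4$. During the second, $\xi_i$ stays in $[\delta_j,4\delta_j]$ and $|\dot\xi_i|\le3\delta_j\eps_j$. So $\xi_i$ moves by at most $3\delta_j\eps_jD_j\le\delta_j/4$, and the third crossing begins with $\xi\in[5\delta_j/2,4\delta_j]^3$. By~\eqref{eq:agree} and~\eqref{eq:stages}, $(x,z,\xi)$ then solves the interconnection of $P_{\delta_j,\eps_j,\lambda^j}$ and $C$ for a time at least $\Theta_j$, with $\|x\|,\|z\|\le j$. This contradicts Lemma~\ref{lem:exit}.
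\end{proof}

Taking for $P$ the plant $\dot x=-x+u$, $y=x$ gives the announced limit on improvements of Proposition~\ref{prop:OWS}.

\begin{corollary}[A bounded state and regulation are incompatible]
\label{cor:impossible}
For every controller~\eqref{eq:controller}, at least one of the following holds:
\begin{itemize}
    \item with some plant in $\M^\omega$ of dimension at most four, the closed loop has a bounded solution that is not weakly regulated;
    \item with some plant in $\M^\infty$ of dimension five and characteristic $k_y(c)=c$, the controller state is unbounded whenever all coordinates of the initial plant state are positive.
\end{itemize}
\end{corollary}

The theorem also has a consequence that mentions only analytic plants.

\begin{corollary}[No local attractor]
\label{cor:attractor}
Under the hypotheses of Theorem~\ref{thm:main}, the interconnection of $P$ and $C$ has no nonempty compact set that attracts all solutions starting in a neighborhood of it. In particular, it has no locally attractive equilibrium, and its solutions have no common ultimate bound.
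\end{corollary}

\begin{proof}
Suppose that a compact set $\mathcal A$ attracts all solutions from the set $\mathcal N$ of states at distance at most $\varrho>0$ from it. For $q\in\mathcal N$, choose $T_q>0$ such that the solution from $q$ is within $\varrho/2$ of $\mathcal A$ at time $T_q$. Now perturb the measurement to $v=(1+d(t))h(x)$. By Gronwall's inequality, if $\sup|d|$ is small, perturbed solutions starting near $q$ stay within $\varrho/2$ of the unperturbed solution from $q$ on $[0,T_q]$.

Since $\mathcal N$ is compact, finitely many of these neighborhoods cover it. Hence there is $d_0>0$ such that, for $0\le d\le d_0$, every perturbed solution from $\mathcal N$ is back in $\mathcal N$ after one of finitely many positive times, and stays in a fixed bounded set meanwhile. All these solutions are therefore bounded.

Start the interconnection of $\widetilde P$ and $C$ with $(x,z)\in\mathcal N$, $\xi=0$ and $a(0)>0$ small. By~\eqref{eq:xibound}, $d=H(\xi_3)$ never exceeds $d_0$. So $z$ is bounded, contrary to Theorem~\ref{thm:main}.
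\end{proof}

\begin{remark}
As in Proposition~\ref{prop:OWS}, all initial states in the closed set $Z$ are considered, and this matters. A diverging coordinate $z_2$ can always be hidden by replacing it with $1/(1+z_2)\in(0,1]$, but the new state space is not closed. Controllers defined on the open orthant are covered through logarithmic coordinates. For them, Theorem~\ref{thm:main} says that the state leaves every compact subset of the open orthant.
\end{remark}

\section{Sufficient conditions for regulation and for boundedness}
\label{sec:sufficient}

We now show that the hypothesis of Theorem~\ref{thm:main} can be met, and that the obstruction disappears when the specification is relaxed.

\subsection{A PITO controller that regulates every plant of the class}

Consider the smooth controller on $\Rp^2$ given by
\begin{equation}
\label{eq:Cstar}
    C_*:\quad
    \begin{cases}
        \dot z_1=\dfrac{\psi(1-v)-z_1\psi(v-1)}{1+z_2}-z_1\psi(v-2),\\[2mm]
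        \dot z_2=\psi(|v-1|),\\
        w=z_1.
    \end{cases}
\end{equation}
The first term is an integrator whose gain decreases as error accumulates. The term $z_1\psi(v-2)$ provides the PITO property uniformly in $z_2$.

\begin{theorem}
\label{thm:regulator}
For every $P\in\M$, every solution of the interconnection of $P$ and $C_*$ exists for all $t\ge0$, has bounded $u$ and $x$, and satisfies $u(t)\to u^*$ and $y(t)\to1$.
\end{theorem}

\begin{proof}
The controller is positive and satisfies $\dot z_1,\dot z_2\le1$. So both the controller and the closed loop are forward complete. If $v\ge3$, then $\dot w\le-\psi(1)w$, which gives PITO. By Proposition~\ref{prop:OWS}, $u$ is bounded and $x\le X$ for some vector $X$. In particular, $y$ is Lipschitz in time. Since $z_2$ is nondecreasing, there are two cases.

\emph{Suppose that $z_2$ is bounded.} Then $\psi(|y-1|)$ is integrable and uniformly continuous, so $y\to1$ by Barbalat's lemma. Also $|\dot u|\le(1+2\sup u)\,\psi(|y-1|)$, so $u$ converges. By~\eqref{eq:limits}, its limit is $u^*$.

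\emph{Suppose that $z_2\to\infty$.} The gain $\rho:=1/(1+z_2)$ tends to zero, and $\int_0^\infty\rho=\infty$ because $\dot z_2\le1$. Let $c>c'>u^*$, and choose $L,\mu>0$ with $h(\xsol(L,0,c'))\ge1+\mu$. Since $\dot u\le\rho$, for large $t$ the inequality $u(t)\ge c$ implies $u\ge c'$ on $[t-L,t]$. By~\eqref{eq:sandwich}, it then implies
\[
    y(t)\ge1+\mu\qquad\text{and}\qquad\dot u(t)\le-c\,\psi(\mu)\rho(t).
\]
So $u$ eventually falls below $c$ and stays there, and $\limsup u\le u^*$.

By~\eqref{eq:limits}, eventually $y<2$, and hence $\dot u\to0$. Let $0<c<c'<u^*$, and choose new $L,\mu>0$ with $h(\xsol(L,X,c'))\le1-\mu$. For large $t$, the inequality $u(t)\le c$ implies $u\le c'$ on $[t-L,t]$, hence $y(t)\le1-\mu$ and $\dot u(t)\ge\psi(\mu)\rho(t)$. Thus $\liminf u\ge u^*$. So $u\to u^*$, and $y\to1$ by~\eqref{eq:limits}.
\end{proof}

By Theorem~\ref{thm:main}, the second case does occur for some smooth plants. It can be excluded at the price of an arbitrarily small error.

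\begin{corollary}[Regulation up to a tolerance]
\label{cor:tolerance}
Let $\zeta>0$, and replace the second equation of~\eqref{eq:Cstar} by $\dot z_2=\psi(|v-1|-\zeta)$. Then, for every $P\in\M$, every closed-loop solution is bounded and satisfies $\limsup_{t\to\infty}|y(t)-1|\le\zeta$.
\end{corollary}

\begin{proof}
The first paragraph and the second case of the preceding proof are unchanged. If $z_2\to\infty$, then $y\to1$, so $z_2$ is eventually constant, which is absurd. Hence $z_2$ is bounded, and Barbalat's lemma gives $\psi(|y-1|-\zeta)\to0$.
\end{proof}

\subsection{Boundedness of the full state for analytic plants}

The plant $\widetilde P$ relaxes extremely slowly. An analytic plant in $\M$ need not be exponentially stable, but it forgets its past at least at a polynomial rate. We write $\osc_Ju:=\max_Ju-\min_Ju$.

\begin{lemma}
\label{lem:memory}
Let $P\in\M^\omega$, and fix an initial state and a bounded continuous input. There are $t_0\ge0$, $A>0$ and $\alpha\in(0,1]$ such that
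\[
    |y(t)-k_y(u(\tau))|\le A\big(L^{-\alpha}+(\osc_Ju)^\alpha\big)
\]
whenever $J\subset[t_0,\infty)$ is a compact interval, $\tau\in J$, $L>0$ and $[t-L,t]\subseteq J$.
\end{lemma}

\begin{proof}
Let $b:=\sup u$, let $\Phi_t$ be the flow for the constant input $b$, and put $X:=k_x(b)+(1,\dots,1)$. Monotonicity gives $\Phi_t(X)\ge k_x(b)$. Along this bounded trajectory, the Kamke condition gives $f_i(x,b)\ge-\Lambda\,(x-k_x(b))_i$ for a Lipschitz constant $\Lambda$. Hence $\Phi_t(X)\gg k_x(b)$ for all $t\ge0$.

Choose $T>0$ with $\Phi_T(X)\le X$, and let $\bar x\gg k_x(b)$ be the componentwise minimum of $\Phi_t(X)$ over $t\in[0,T]$. Given $s\ge0$ and $t\in[0,T]$, write $s+t'=t+lT$ with $t'\in[0,T]$ and an integer $l\ge0$. Then
\[
    \Phi_s(\bar x)\le\Phi_{s+t'}(X)=\Phi_t(\Phi_{lT}(X))\le\Phi_t(X).
\]
Minimizing over $t$ gives $\Phi_s(\bar x)\le\bar x$. For each $c\in[0,b]$, it follows that $\xsol(\cdot,\bar x,c)$ is nonincreasing. Likewise $\xsol(\cdot,0,c)$ is nondecreasing. Both trajectories lie in the box $[0,\bar x]$ and tend to $k_x(c)$. Finally, $x(t)\le\Phi_t(x(0))\to k_x(b)$, so $x(t)\le\bar x$ from some time $t_0$ on.

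We use the \L ojasiewicz inequality~\cite[Theorem~6.4]{BM} in the following form. If $F$ and $G$ are real analytic near a compact box, and $G$ vanishes at all zeros of $F$ in the box, then $|G|\le A_0|F|^\alpha$ on the box for some $A_0>0$ and $\alpha\in(0,1]$. Apply it on $[0,\bar x]^2\times[0,b]^2$ to
\[
    F=\|f(x,c)\|^2+\|f(x',c')\|^2+(c-c')^2,\qquad G=\|x-x'\|^2.
\]
The condition on zeros holds because equilibria are unique. Taking $x'=k_x(c')$, we obtain
\begin{equation}
\label{eq:loj}
    \|x-k_x(c')\|\le A_1\big(\|f(x,c)\|+|c-c'|\big)^\alpha\qquad\forall x\in[0,\bar x],\quad\forall c,c'\in[0,b].
\end{equation}
In particular, $\|k_x(c)-k_x(c')\|\le A_1|c-c'|^\alpha$.

Each of the two monotone trajectories has length at most $\ell:=\sum_i\bar x_i$. Its speed is thus at most $\ell/L$ at some time in $[0,L]$. Its distance to $k_x(c)$ is nonincreasing, so by~\eqref{eq:loj} this distance is at most $A_1(\ell/L)^\alpha$ at time $L$. The lemma now follows from~\eqref{eq:sandwich}, with upper state $\bar x$, $c_-=\min_Ju$ and $c_+=\max_Ju$, because $h$ is Lipschitz on the box.
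\end{proof}

Since $\psi$ is flat, the controller $C_*$ slows down faster than any power of the error. We use this to show that $u$ has finite total variation.

\begin{theorem}
\label{thm:analytic}
For every $P\in\M^\omega$, every solution of the interconnection of $P$ and $C_*$ is bounded and satisfies $y(t)\to1$.
\end{theorem}

\begin{proof}
Write $e:=y-1$. By Theorem~\ref{thm:regulator}, $e\to0$ and $u\to u^*>0$, and only $z_2$ remains to be bounded. For large $t$, the sign of $\dot u$ is opposite to that of $e$, and there are constants $B_1,B_2>0$ with
\begin{equation}
\label{eq:speed}
    B_1\frac{d}{dt}\ln(1+z_2)\le|\dot u|\le B_2\,\psi(|e|).
\end{equation}
It therefore suffices to prove that $|\dot u|$ is integrable.

Take $A$ and $\alpha$ from Lemma~\ref{lem:memory}, and define for $t\ge1$
\[
    r:=2/\alpha,\qquad Q(t):=\max\big\{|e(t)|,\,t^{-1/(2r)}\big\},\qquad L(t):=Q(t)^{-r}\le\sqrt t.
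\]
The function $Q$ is continuous and positive, and tends to zero. Call a large time $t$ \emph{regular} if $Q\le2Q(t)$ on $[t-L(t),t]$.

\emph{An estimate at regular times.} Let $t$ be regular, let $t\le t'\le t+2^rL(t)$, and suppose that $Q\le2Q(t)$ also on $[t,t']$. On $J:=[t-L(t),t']$, inequality~\eqref{eq:speed} gives
\[
    \osc_Ju\le B_2(1+2^r)\,Q(t)^{-r}\,\psi(2Q(t))\le Q(t)^r
\]
once $t$ is large. Lemma~\ref{lem:memory}, with $L=L(t)$, then yields
\begin{equation}
\label{eq:quasi}
    |y(t'')-k_y(u(t))|\le2A\,Q(t)^2\qquad\forall t''\in[t,t'].
\end{equation}

\emph{All large times are regular.} Suppose that $\tau_0$ is large and not regular. As long as $\tau_l$ is not regular, let $\tau_{l+1}$ be the largest time in $[\tau_l-L(\tau_l),\tau_l]$ at which $Q=2Q(\tau_l)$. Then $Q\le Q(\tau_{l+1})$ on $[\tau_{l+1},\tau_l]$, and $L(\tau_{l+1})=2^{-r}L(\tau_l)$. All these times are therefore at least $\tau_0-2\sqrt{\tau_0}$. Since $Q$ is bounded and doubles at each step, the process stops at a regular time $\tau_l$ with $l\ge1$.

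We may apply~\eqref{eq:quasi} with $t=\tau_l$ and $t'=\tau_{l-1}$. If $\tau_0$ is large, then $Q(\tau_l)$ is small, and
\[
    |e(\tau_l)|\le|e(\tau_{l-1})|+4A\,Q(\tau_l)^2\le\tfrac12Q(\tau_l)+4A\,Q(\tau_l)^2<Q(\tau_l).
\]
Moreover $\tau_l/\tau_{l-1}$ is close to one, so
\[
    \tau_l^{-1/(2r)}<2\,\tau_{l-1}^{-1/(2r)}\le2Q(\tau_{l-1})=Q(\tau_l).
\]
These two inequalities contradict the definition of $Q(\tau_l)$.

\emph{Finite variation.} Let $t$ be large. If $e(t)(u(t)-u^*)>0$, then $u$ is moving toward $u^*$, so $\frac d{dt}|u-u^*|=-|\dot u|$. Otherwise $e(t)\,(k_y(u(t))-1)\le0$, and~\eqref{eq:quasi} with $t'=t$ gives
\[
    |e(t)|\le|y(t)-k_y(u(t))|\le2A\,Q(t)^2<Q(t).
\]
This forces $|e(t)|\le t^{-1/(2r)}$. Combining the two cases with~\eqref{eq:speed}, we have for almost all large $t$
\[
    |\dot u|\le-\frac d{dt}|u-u^*|+2B_2\exp\big(-t^{1/(2r)}\big).
\]
Integrating shows that $|\dot u|$ is integrable, so $z_2$ is bounded.
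\end{proof}

Thus $\M^\infty$ cannot be replaced by $\M^\omega$ in Theorem~\ref{thm:main} or in Corollary~\ref{cor:impossible}. The limit of $z_2$ depends on the initial state. By Corollary~\ref{cor:attractor}, no controller with the property in Theorem~\ref{thm:analytic} can have an ultimate bound independent of the initial state.

\subsection{Signed averages and the Antithetic Integral Controller}

Finally, we show that the absolute value in Definition~\ref{def:weak} is needed. Consider the AIC with set point one,
\begin{equation}
\label{eq:aic}
    \dot z_1=\alpha_1-\alpha_2z_1z_2,\qquad \dot z_2=\alpha_3v-\alpha_4z_1z_2,\qquad w=z_1,\qquad \alpha_i>0,\quad\alpha_1\alpha_4=\alpha_2\alpha_3,
\end{equation}
on $\Rp^2$. It is positive, forward complete and PITO by~\cite[Lemmas~2 and~3]{OWS}. For linear plants the boundedness statement below is the main theorem of~\cite{WOS}, where the extension to monotone plants is also raised.

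\begin{proposition}
\label{prop:aic}
For every $P\in\M$, every solution of the interconnection of $P$ and~\eqref{eq:aic} is bounded, and $\int_0^t(y(\tau)-1)\,d\tau$ is bounded on $[0,\infty)$.
\end{proposition}

\begin{proof}
The bounds $\dot z_1\le\alpha_1$ and $\dot z_2\le\alpha_3y$ make the closed loop forward complete. By Proposition~\ref{prop:OWS}, $z_1$ is bounded and $x\le X$ for some $X$. Put $Y:=h(X)$. Fix $c\in(0,u^*)$, and choose $L>0$ and then $M>0$ with
\[
    h(\xsol(L,X,c))<1,\qquad \frac{\alpha_1}{\alpha_2M}+\exp(-\alpha_2M)\sup z_1\le c.
\]
Suppose that $t\ge L+1$ and $z_2(t)\ge M':=M+\alpha_3Y(L+1)$. Then $z_2\ge M$ on $[t-L-1,t]$, so $z_1\le c$ on $[t-L,t]$. By~\eqref{eq:sandwich}, $y(t)<1$.

The function $p:=\alpha_4z_1-\alpha_2z_2$ satisfies $\dot p=\alpha_2\alpha_3(1-y)$. For $t\ge L+1$, the inequality $p(t)\le-\alpha_2M'$ implies $z_2(t)\ge M'$, and hence $\dot p(t)>0$. So $p$ is bounded below. Since $z_1$ is bounded, so are $z_2$ and $p$. Integrating $\dot p$ gives the last assertion.
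\end{proof}

\section{Conclusions}
\label{sec:conclusion}

On the class $\M$, the bounded control signal of~\cite{OWS} can be improved to a bounded closed-loop state (Proposition~\ref{prop:aic}), or it can be combined with exact regulation (Theorem~\ref{thm:regulator}). No controller of the form~\eqref{eq:controller} achieves both from all initial states, even on smooth plants of dimension at most five (Corollary~\ref{cor:impossible}). On the analytic plants of $\M$ both are achievable (Theorem~\ref{thm:analytic}), but only by controllers that have no compact local attractor with any of these plants (Corollary~\ref{cor:attractor}). Once exact regulation is required on all of $\M$, the distinction made in~\cite{OWS} between the control signal and the controller state is therefore unavoidable.

The plant in Theorem~\ref{thm:main} depends on the controller, as it must, since each single plant is regulated by a constant input. Its construction uses compactness and gives no rate of growth for $z$. We do not know whether five is the least possible dimension, or whether Corollary~\ref{cor:attractor} remains true for a linear $P$ when regulation is required only for linear plants. Discontinuous, hybrid and infinite-dimensional controllers are outside the scope of the proof.

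\end{document}
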